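\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}

\title{Convex Neural Networks without Spherical Harmonics:\\ A Short Proof of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bach (2017) that single-hidden-layer networks with activation $(u)_+^\alpha$ and a constraint on the variation norm adapt to unknown low-dimensional linear structure. Its difficult part is a uniform approximation of Lipschitz-continuous functions by networks of controlled norm. Existing proofs obtain it from spherical harmonics, or from Fourier and Radon inversion. We give a short direct proof. The target is averaged twice against a power $(x^\top y)^m$ of the dot-product, and the result is written as a telescoping sum whose terms have explicit and mutually orthogonal output weights. The two estimates that are needed come from a variance computation and from a shift of a Gaussian vector. We recover Bach's approximation bound, for the Hilbert norm and for all $\alpha$ and all dimensions, together with his generalization bounds, including non-linear variable selection. The logarithmic factors of the original statements do not appear.
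\end{abstract}

\section{Introduction}

Learning a Lipschitz-continuous function of $d$ variables takes a number of observations that is exponential in $d$. This cost can be avoided when the target has additional structure, such as:
\begin{itemize}
\item[(a)] \emph{Affine functions and finite networks}: $w^\top x+b$, or a combination of $k$ hidden units.
\item[(b)] \emph{Projection pursuit}: $\sum_{j=1}^k F_j(w_j^\top x)$, which contains additive models.
\item[(c)] \emph{Multi-dimensional projection pursuit}: $\sum_{j=1}^k F_j(W_j^\top x)$ with $W_j\in\rb^{d\times s}$, which contains dependence on a subspace and on a few variables.
\end{itemize}
The main result of \citet{bach} is that one estimator, the minimizer of the empirical risk over a ball of the variation norm, handles all of these without knowing the projections. In case (c), its excess risk decays as $n^{-1/(2\alpha+s+1)}\log n$, an exponent in which $d$ does not appear.

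The estimation error of this method is controlled by textbook arguments. The work lies in the approximation error: a Lipschitz-continuous function of $d$ variables must be approximated within $\varepsilon$ by a network of norm $O(\varepsilon^{-\alpha-(d-1)/2})$. The proofs known to us first invert the network, through its spectrum on the sphere or through the Radon transform, and then measure the target in a scale of smoothness adapted to this inverse (see Section~\ref{sec:related}). \textbf{Can the exponent be obtained directly from the Lipschitz condition?} We show that it can. The paper contributes the following:
\begin{itemize}
\item[--] In Sections~\ref{sec:avg}--\ref{sec:lip}, we prove the approximation bound on the sphere \citep[Prop.~3]{bach} from two short lemmas. The approximation and its output weights are explicit polynomials. No transform, eigenfunction expansion or Sobolev space is involved, and no result from approximation theory is cited.
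\item[--] In Sections~\ref{sec:transfer} and~\ref{sec:proj}, we pass to $\rb^d$ \citep[Prop.~6]{bach} and to functions of projections.
\item[--] In Section~\ref{sec:bounds}, we deduce the generalization bounds \citep[Tables~1 and~2]{bach}, stated as Theorem~\ref{thm:main} and displayed in Table~\ref{tab:rates}. Only standard inequalities for Rademacher averages are quoted.
\end{itemize}
What is new is the proof. The removal of the logarithm from the approximation rate is due to \citet{yz}. We do not revisit the parts of \citet{bach} on which these bounds do not depend, such as algorithms, zonoids, and exact representations of very smooth functions.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Target & $\ell_2$-norm, $\alpha\geq1$ & $\ell_1$-norm, $\alpha\geq1$ & $\ell_1$-norm, $\alpha=0$\\
\hline
$w^\top x+b$ & $d^{1/2}\,n^{-1/2}$ & $\nu^{1/2}\big(\frac{\log d}{n}\big)^{1/2}$ & $\nu^{1/2}\big(\frac dn\big)^{1/2}$\\
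\hline
$\sum_{j=1}^kF_j(w_j^\top x)$ & $kd^{1/2}\,n^{-1/(2\alpha+2)}$ & $k\nu^{1/2}\big(\frac{\log d}{n}\big)^{1/(2\alpha+2)}$ & $k\nu^{1/2}\big(\frac dn\big)^{1/2}$\\
\hline
$\sum_{j=1}^kF_j(W_j^\top x)$ & $kd^{1/2}\,n^{-1/(2\alpha+s+1)}$ & $k\nu^{1/2}\big(\frac{\log d}{n}\big)^{1/(2\alpha+s+1)}$ & $k\nu^{1/2}\big(\frac dn\big)^{1/(s+1)}$\\
\hline
\end{tabular}
\caption{Expected excess risk for inputs bounded in $\ell_\infty$-norm and $d\geq 2$, according to the norm placed on input weights. In the last two columns, each direction has at most $\nu$ non-zero components. See Section~\ref{sec:cases}.}
\label{tab:rates}
\end{table}

\section{Networks with positively homogeneous activations}
\label{sec:setup}

Fix an integer $\alpha\geq0$ and let $\sigma(u)=(u)_+^\alpha$, with $\sigma(u)=1_{u>0}$ when $\alpha=0$. Let $\tau$ be the uniform probability measure on the Euclidean unit sphere $\Sb^d\subset\rb^{d+1}$, $d\geq1$. The Lipschitz constants of targets refer to the Euclidean norm.

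\paragraph{Variation norm.} Let $p\in[1,2]$, $1/p+1/q=1$, and $\X=\{x\in\rb^d,\ \|x\|_q\leq R\}$. To $x\in\X$ we associate $z=(x/R,1)\in\rb^{d+1}$, so that $\|z\|_q\leq\sqrt2$. The variation norm $\gamma_1(f)$ is the infimum of the total variations of the signed measures $\mu$ on $\{\|v\|_p=1\}$ such that
\[
f(x)=\int\sigma(v^\top z)\,d\mu(v)\quad\text{for all }x\in\X .
\]
By homogeneity, if $f$ has such a representation with $\mu$ carried by $\{\|v\|_p\leq B\}$, then $\gamma_1(f)$ is at most $B^\alpha$ times the total variation of $\mu$.

\paragraph{Hilbert norm.} For a function $h$ on $\Sb^d$, $\gamma_2(h)$ is the infimum of $\|\psi\|_{L_2(\tau)}$ over all $\psi$ such that
\[
h(x)=\int_{\Sb^d}\psi(v)\,\sigma(v^\top x)\,d\tau(v)\quad\text{for all }x\in\Sb^d .
\]
For a function on a subset of $\rb^d$, the definition is the same with $\sigma(v^\top z)$ in place of $\sigma(v^\top x)$. When $p=2$ we have $\gamma_1\leq\gamma_2$, so bounds on $\gamma_2$ are the stronger ones.

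\section{Approximation properties}
\label{sec:approx}

In Sections~\ref{sec:avg}--\ref{sec:transfer}, $C$ denotes positive constants depending only on $d$ and $\alpha$, and
\[
\kappa=\alpha+\tfrac{d-1}{2},\qquad \M=\{\alpha+1,\ \alpha+3,\ \alpha+5,\dots\}.
\]
A function $g$ on the sphere has \emph{the right parity} if $g(-x)=(-1)^{\alpha+1}g(x)$. Our goal is the following.

\begin{proposition}[Lipschitz-continuous functions on the sphere]
\label{prop:sphere}
Let $g:\Sb^d\to\rb$ have the right parity, be bounded by $\eta$ in absolute value, and be $\eta$-Lipschitz-continuous. For every $\varepsilon>0$, there is a function $h$ such that
\[
\|h-g\|_\infty\leq\varepsilon\eta\qquad\text{and}\qquad\gamma_2(h)\leq C\eta\,\varepsilon^{-\kappa}.
\]
\end{proposition}

For $\kappa>0$ and any $\delta>0$, the choice $\varepsilon=(C\eta/\delta)^{1/\kappa}$ gives $\gamma_2(h)\leq\delta$ with an error of order $\eta(\delta/\eta)^{-1/(\alpha+(d-1)/2)}$. This is Prop.~3 of \citet{bach} without its factor $\log(\delta/\eta)$.

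\subsection{Averaging against powers of the dot-product}
\label{sec:avg}

For $m\geq1$ and a continuous function $u$ on $\Sb^d$, define
\[
L_mu(x)=\frac1{c_m}\int_{\Sb^d}(x^\top y)^m\,u(y)\,d\tau(y),\qquad c_m=\int_{\Sb^d}|x^\top y|^m\,d\tau(y).
\]
The number $c_m$ does not depend on $x$, and $\|L_mu\|_\infty\leq\|u\|_\infty$. These operators commute. Indeed, the kernel of $L_mL_l$ is $(c_mc_l)^{-1}\int(x^\top w)^m(w^\top y)^l\,d\tau(w)$, and applying to $w$ the reflection that exchanges $x$ and $y$ turns it into the kernel of $L_lL_m$. We also need
\begin{equation}
\label{eq:cm}
\frac{c_{m+2}}{c_m}=\frac{m+1}{m+d+1}\qquad\text{and}\qquad\frac1{c_m}\leq Cm^{d/2}.
\end{equation}
For the identity, write a standard Gaussian vector of $\rb^{d+1}$ as $v=\rho\theta$, with $\rho=\|v\|_2$ independent of $\theta\sim\tau$. Then $\E|v_1|^m=c_m\E\rho^m$, and increasing $m$ by two multiplies $\E|v_1|^m$ by $m+1$ and $\E\rho^m$ by $m+d+1$. For the inequality, the cap $\{\|y-x\|_2\leq m^{-1/2}\}$ has measure at least $m^{-d/2}/C$, and on it $(x^\top y)^m\geq(1-\frac1{2m})^m\geq\frac12$.

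\begin{lemma}[Errors and increments]
\label{lem:avg}
If $g$ is $1$-Lipschitz-continuous with the right parity, then for $m\in\M$,
\[
\|L_mg-g\|_\infty\leq\sqrt{2d/m}\qquad\text{and}\qquad\|L_{m+2}g-L_mg\|_\infty\leq2d\,m^{-3/2}.
\]
\end{lemma}

\begin{proof}
Fix $x$, and set $t=x^\top y$ and $\Delta=g(y)-g(x)$. Let $\E_m$ be the expectation when $y$ has the probability density $2(t)_+^m/c_m$ with respect to $\tau$. Since $t^mg(y)$ is even in $y$, we have $L_mg(x)-g(x)=\E_m\Delta$. Let $a_m=\E_mt^2=c_{m+2}/c_m$. For $t\geq0$, we have $\Delta^2\leq2(1-t)\leq2(1-t^2)$, so that by Eq.~\eqref{eq:cm},
\[
\E_m\Delta^2\leq2(1-a_m)\leq2d/m .
\]
This gives the first bound. Passing from $\E_m$ to $\E_{m+2}$ multiplies the density by $t^2/a_m$. Hence $L_{m+2}g(x)-L_mg(x)=\E_m[\Delta\,(t^2/a_m-1)]$, where
\[
\E_m(t^2/a_m-1)^2=\frac{a_{m+2}}{a_m}-1=\frac{2d}{(m+1)(m+d+3)}\leq\frac{2d}{m^2}.
\]
The second bound follows from the Cauchy--Schwarz inequality.
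\end{proof}

\subsection{Output weights for the averages}
\label{sec:weights}

Each $L_mu$ with $m\in\M$ is a network, and different values of $m$ use orthogonal weights.

\begin{lemma}[Norm of a sum of averages]
\label{lem:norm}
For any finite family of continuous functions $u_m$ indexed by $m\in\M$,
\[
\gamma_2\Big(\sum_mL_mu_m\Big)^2\leq C\sum_mm^{\kappa+2}\,\|u_m\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Let $v$ be a standard Gaussian vector of $\rb^{d+1}$, and let $\phi$ be the standard Gaussian density on $\rb$. Set $e_\lambda(t)=e^{\lambda t-\lambda^2/2}$, and let $H_m(t)$ be its $m$-th derivative in $\lambda$ at $\lambda=0$ (the Hermite polynomial). For $x,y\in\Sb^d$, multiplying the density of $v$ by $e_\lambda(v^\top y)$ shifts $v$ by $\lambda y$. Therefore
\[
\E\big[e_\lambda(v^\top y)\,\sigma(v^\top x)\big]=\Phi(\lambda x^\top y),\qquad
\E\big[e_\lambda(v^\top y)\,e_{\lambda'}(v^\top x)\big]=e^{\lambda\lambda'x^\top y},
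\]
where $\Phi(\lambda)=\int_{-\infty}^\lambda(\lambda-t)^\alpha\phi(t)\,dt$. Differentiating at $\lambda=\lambda'=0$, which Gaussian tails allow, gives with $\beta_m=\Phi^{(m)}(0)$:
\begin{equation}
\label{eq:hermite}
\E\big[H_m(v^\top y)\,\sigma(v^\top x)\big]=\beta_m\,(x^\top y)^m,\qquad
\E\big[H_m(v^\top y)\,H_l(v^\top x)\big]=1_{m=l}\;m!\,(x^\top y)^m .
\end{equation}
Since $\Phi^{(\alpha+1)}=\alpha!\,\phi$, the Taylor series of $\phi$ shows that $|\beta_m|=\frac{\alpha!}{\sqrt{2\pi}}\frac{(2j)!}{2^jj!}$ for $m=\alpha+1+2j$. With the elementary bound $\binom{2j}{j}\geq4^j/\sqrt{4j+1}$, we get
\begin{equation}
\label{eq:beta}
\frac{m!}{\beta_m^2}=\frac{2\pi}{(\alpha!)^2}\cdot\frac{m!}{(2j)!}\cdot\frac{4^j}{\binom{2j}{j}}\leq Cm^{\alpha+3/2}.
\end{equation}

Now consider the polynomials
\[
P_m(v)=\frac1{\beta_mc_m}\int_{\Sb^d}H_m(v^\top y)\,u_m(y)\,d\tau(y),\qquad P=\sum_mP_m .
\]
By the first identity in Eq.~\eqref{eq:hermite}, $\E[P(v)\sigma(v^\top x)]=\sum_mL_mu_m(x)$. By the second one, the $P_m$ are orthogonal, and
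\[
\E P_m(v)^2=\frac{m!}{\beta_m^2c_m^2}\iint(x^\top y)^mu_m(x)u_m(y)\,d\tau(x)\,d\tau(y)\leq\frac{m!}{\beta_m^2c_m}\|u_m\|_\infty^2\leq Cm^{\kappa+2}\|u_m\|_\infty^2,
\]
using Eqs.~\eqref{eq:cm} and~\eqref{eq:beta}. Finally, write $v=\rho\theta$ as before and set $\psi(\theta)=\E_\rho[\rho^\alpha P(\rho\theta)]$. By homogeneity of $\sigma$, the density $\psi$ represents $\sum_mL_mu_m$. By the Cauchy--Schwarz inequality, $\|\psi\|^2_{L_2(\tau)}\leq\E\rho^{2\alpha}\cdot\E P(v)^2$.
\end{proof}

\subsection{Approximation of Lipschitz-continuous functions}
\label{sec:lip}

\begin{proof}[Proof of Prop.~\ref{prop:sphere}]
We may take $\eta=1$, and $\varepsilon<1$ since otherwise $h=0$ is a solution. The single case $\kappa=0$, that is, $d=1$ and $\alpha=0$, is the fundamental theorem of calculus (Appendix~\ref{app:circle}), so assume $\kappa>0$. Let $N$ be the smallest element of $\M$ with $N\geq8d/\varepsilon^2$, and set
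\[
h=L_NL_{N+2}\,g .
\]
By Lemma~\ref{lem:avg}, $\|h-g\|_\infty\leq\|L_{N+2}g-g\|_\infty+\|L_Ng-g\|_\infty\leq\varepsilon$.

Because the operators commute, $L_mL_{m+2}-L_{m-2}L_m=L_m(L_{m+2}-L_{m-2})$. Summing over $m=\alpha+3,\alpha+5,\dots,N$ gives
\[
h=\sum_{m\in\M,\ m\leq N}L_mu_m,\qquad u_{\alpha+1}=L_{\alpha+3}\,g,\qquad u_m=(L_{m+2}-L_{m-2})\,g\ \text{ for }m>\alpha+1 .
\]
We have $\|u_{\alpha+1}\|_\infty\leq1$, and Lemma~\ref{lem:avg} bounds the other terms, so that $\|u_m\|_\infty\leq Cm^{-3/2}$ for all $m$. Lemma~\ref{lem:norm} then yields
\[
\gamma_2(h)^2\leq C\sum_{m=1}^Nm^{\kappa-1}\leq CN^\kappa\leq C\varepsilon^{-2\kappa}.\qedhere
\]
\end{proof}

Two comments on this argument:
\begin{itemize}
\item[--] \emph{Why two averages}: Lemma~\ref{lem:norm} applied to the single term $L_Ng$ only gives a norm of order $\varepsilon^{-\kappa-2}$. With two averages, the inner one produces small increments, the outer one turns each increment into a network, and orthogonality lets us add the squares of their norms.
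\item[--] \emph{H\"older-continuous functions}: for an exponent $\omega\in(0,1)$, Jensen's inequality gives $\E_m\Delta^2\leq(2d/m)^\omega$ in Lemma~\ref{lem:avg}. The same steps lead to $\gamma_2(h)\leq C(d,\alpha,\omega)\,\eta\,\varepsilon^{-(\kappa+1-\omega)/\omega}$, which is the exponent found by \citet{yz}.
\end{itemize}

\subsection{From the sphere to $\rb^d$}
\label{sec:transfer}

We use the homogenization of \citet[Section~3]{bach}. Only a Lipschitz extension is required.

\begin{proposition}[Lipschitz-continuous functions on $\rb^d$]
\label{prop:flat}
Let $K\subset[-R,R]^d$, and let $f:K\to\rb$ be bounded by $\eta$ in absolute value and $(\eta/R)$-Lipschitz-continuous. For every $\varepsilon>0$, there is a function $h$ with $\sup_K|h-f|\leq\varepsilon\eta$ and $\gamma_2(h)\leq C\eta\,\varepsilon^{-\kappa}$.
\end{proposition}

\begin{proof}
Take $R=\eta=1$. Let $A\subset\Sb^d$ be the set of points $(t,a)=(x,1)/\|(x,1)\|_2$ with $x\in K$. On $A$ we have $a\geq(d+1)^{-1/2}$. Hence the function $g_0$ equal to $a^\alpha f(t/a)$ on $A$ and to zero on $-A$ is bounded by $1$ and $C$-Lipschitz-continuous. Extend it to the sphere by the usual formula $g_1(y)=\inf_{y'\in A\cup(-A)}\{g_0(y')+C\|y-y'\|_2\}$, and set $g(y)=g_1(y)-(-1)^\alpha g_1(-y)$.

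The function $g$ has the right parity, equals $g_0$ on $A$, and has uniform norm and Lipschitz constant at most $C$. Prop.~\ref{prop:sphere} provides $\psi$ with $\|\psi\|_{L_2(\tau)}\leq C\varepsilon^{-\kappa}$ whose network is within $\varepsilon(d+1)^{-\alpha/2}$ of $g$. Evaluating at $(t,a)\in A$ and multiplying by $a^{-\alpha}\leq(d+1)^{\alpha/2}$, we get $|\int\psi(v)\sigma(v^\top z)\,d\tau(v)-f(x)|\leq\varepsilon$ for $z=(x,1)$.
\end{proof}

Since $\|\cdot\|_q\leq\|\cdot\|_2$, the choice $K=\X$ gives Prop.~6 of \citet{bach}, again without the logarithm.

\subsection{Functions of projections and affine functions}
\label{sec:proj}

We now turn to $\gamma_1$, for which the dimension $d$ disappears. Consider targets on $\X$ of the form
\begin{equation}
\label{eq:model}
f_*(x)=\sum_{j=1}^kF_j(W_j^\top x),\qquad
\begin{cases}W_j\in\rb^{d\times s}\text{ has columns of $\ell_p$-norm at most }\eta,\\
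F_j\text{ is $1$-Lipschitz-continuous and }|F_j|\leq\eta R\text{ on }W_j^\top\X.\end{cases}
\end{equation}

\begin{proposition}[Structured targets]
\label{prop:proj}
(a) If $f_*$ satisfies Eq.~\eqref{eq:model}, then for every $\varepsilon>0$ there is a function $h$ with
\[
\sup_\X|h-f_*|\leq k\eta R\,\varepsilon\qquad\text{and}\qquad\gamma_1(h)\leq C(s,\alpha)\,k\eta R\,\varepsilon^{-\alpha-(s-1)/2}.
\]
(b) If $\alpha\geq1$ and $f_*(x)=w^\top x+b$ with $\|w\|_p\leq\eta$ and $|b|\leq\eta R$, then $\gamma_1(f_*)\leq C(\alpha)\eta R$.
\end{proposition}

\begin{proof}
(a) By the triangle inequality, it suffices to treat one term $F(W^\top x)$. H\"older's inequality gives $W^\top\X\subset[-\eta R,\eta R]^s$. Apply Prop.~\ref{prop:flat} to $F$ in dimension $s$, with radius and bound both equal to $\eta R$. We obtain a density $\psi$ on $\Sb^s$, and we substitute $W^\top x$ for the variable. The unit indexed by $(a,b)\in\Sb^s$ becomes $\sigma(v^\top z)$ with $v=(Wa/\eta,\,b)$, and $\|v\|_p\leq\|a\|_1+|b|\leq\sqrt{s+1}$. The variation norm of the resulting network is thus at most $(s+1)^{\alpha/2}\|\psi\|_{L_2(\tau)}$.

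(b) Let $u=w^\top x/(\eta R)\in[-1,1]$. The polynomials $(u+i)^\alpha$, $i=1,\dots,\alpha+1$, are linearly independent (Vandermonde), so $u$ and $1$ are combinations of them with coefficients depending only on $\alpha$. Each of them equals $\sigma(v^\top z)$ with $v=(w/\eta,\,i)$, and $\|v\|_p\leq\alpha+2$.
\end{proof}

\subsection{Related work}
\label{sec:related}

\paragraph{Proofs through spherical harmonics.} \citet{bach} diagonalizes the network operator by the Funk--Hecke formula and computes its eigenvalues from the formulas of Rodrigues and Stirling. He then expresses the Lipschitz condition through the Laplace--Beltrami operator, and smooths with the Poisson kernel, which is the source of the logarithm. \citet{yz} combine the same eigenvalues with moduli of smoothness and $K$-functionals on the sphere. They remove the logarithm and cover all orders of H\"older smoothness. \citet{lmx}, also with spherical harmonics, identify the Hilbert space with the Sobolev space of order $\alpha+(d+1)/2$.

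\paragraph{Proofs through the Radon transform.} The simplest earlier route that we know is that of \citet{msx}, who embed this Sobolev space into the variation space of a ball. They use Radon inversion, the Fourier slice and Plancherel theorems, and a Taylor expansion whose polynomial part is bounded separately. Less smooth targets are then reached by a smoothing argument. \citet{ht} treat square-integrable densities in the Radon domain by Fourier analysis. These works give more information than ours about smooth functions. For Prop.~\ref{prop:sphere}, however, the Sobolev space is an intermediate object that can be skipped. Our argument works directly with the norm $\gamma_2$ on the whole sphere, and it leaves no polynomial remainder.

\paragraph{Origin of the ingredients.} The operators $L_m$ are spherical versions of the kernels of \citet{landau}, and are close to de la Vall\'ee Poussin means; see also \citet{reznick}. Their rate $m^{-1/2}$ is classical. So is Eq.~\eqref{eq:hermite}, which underlies the dual activations of \citet{dfs}, where the coefficients for $\alpha\in\{0,1\}$ can be found. Smoothing the target with a kernel that networks represent exactly is the strategy of \citet{bjtx}, and explicit network representations of polynomials are studied by \citet{lee}. Telescoping over scales and factoring each increment is familiar from Calder\'on-type reproducing formulas. Closest in spirit is the work of \citet{bb}, who replace harmonic analysis by the powers $(x^\top y)^m$ in an elementary proof of Beck's lower bound on spherical cap discrepancy. We have not found elsewhere the combination of Section~\ref{sec:lip}, which obtains the rate of Prop.~\ref{prop:sphere} from these tools.

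\section{Generalization bounds}
\label{sec:bounds}

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(x,y)$ with $x\in\X$ almost surely. Let $J(f)=\E\,\ell(y,f(x))$ and $\hat J(f)=\frac1n\sum_i\ell(y_i,f(x_i))$. The estimator $\hat f$ minimizes $\hat J$ over the ball $\{\gamma_1(f)\leq\delta\}$; if the minimization is approximate, its error is added to the bounds below. We assume that $\ell(y,0)$ is integrable, and that each $\ell(y,\cdot)$ is $G$-Lipschitz-continuous on an interval containing the values of the target and of the functions in the ball (the latter are bounded by $2^{\alpha/2}\delta$). Set
\[
D=\frac1{p-1}\ \text{ if }\alpha\geq1,\ p>1;\qquad D=\log(2d+2)\ \text{ if }\alpha\geq1,\ p=1;\qquad D=d+1\ \text{ if }\alpha=0 .
\]

\subsection{Estimation error}

This step is the standard one, as in \citet[Prop.~7]{bach}. With independent uniform signs $\xi_i$, we use the following known inequalities.
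\begin{itemize}
\item[--] \emph{Symmetrization} \citep[Lemma~26.2]{ssbd}: over any class of functions, $\E\sup_f\,[J(f)-\hat J(f)]\leq\frac2n\E\sup_f\sum_i\xi_i\ell(y_i,f(x_i))$.
\item[--] \emph{Contraction} (\citealp[Lemma~26.9]{ssbd}; \citealp[Theorem~4.12]{lt}): for a bounded set $T\subset\rb^n$ and $B$-Lipschitz-continuous functions $\varphi_i$, we have $\E\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\leq B\,\E\sup_{t\in T}\sum_i\xi_it_i$. If all $\varphi_i(0)=0$, this also holds with absolute values around both sums and $2B$ in place of $B$.
\item[--] \emph{Linear classes} \citep{kst}: for $z_i\in\rb^{d+1}$, $\E\|\sum_i\xi_iz_i\|_q$ is at most $\sqrt{(q-1)n}\,\max_i\|z_i\|_q$ if $2\leq q<\infty$, and at most $\sqrt{2n\log(2d+2)}\,\max_i\|z_i\|_\infty$ if $q=\infty$.
\item[--] \emph{Half-spaces} \citep[Example~5.24]{wainwright}: $\E\sup_v|\sum_i\xi_i1_{v^\top z_i>0}|$ is at most a universal constant times $\sqrt{(d+1)n}$, since this class has VC-dimension $d+1$.
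\end{itemize}

\begin{proposition}[Comparison with a function in the ball]
\label{prop:oracle}
For any fixed $h$ with $\gamma_1(h)\leq\delta$,
\[
\E J(\hat f)-J(h)\leq C(\alpha)\,G\delta\sqrt{D/n}.
\]
\end{proposition}

\begin{proof}
We have $\hat J(\hat f)\leq\hat J(h)$ and $\E\hat J(h)=J(h)$. Symmetrization, contraction and the definition of $\gamma_1$ give
\[
\E J(\hat f)-J(h)\leq\E\sup_{\gamma_1(f)\leq\delta}[J(f)-\hat J(f)]\leq\frac{2G\delta}n\,\E\sup_{\|v\|_p=1}\Big|\sum_{i=1}^n\xi_i\,\sigma(v^\top z_i)\Big| .
\]
For $\alpha=0$, we conclude with the bound for half-spaces. For $\alpha\geq1$, $\sigma$ vanishes at zero and is $\alpha2^{(\alpha-1)/2}$-Lipschitz-continuous on $[-\sqrt2,\sqrt2]$. By contraction, the last expectation is then at most $C(\alpha)\E\|\sum_i\xi_iz_i\|_q\leq C(\alpha)\sqrt{2nD}$.
\end{proof}

\subsection{Adaptivity to linear structures}

\begin{theorem}[Generalization bounds]
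\label{thm:main}
(a) Assume that $f_*$ satisfies Eq.~\eqref{eq:model}. For the radius $\delta=C(s,\alpha)\,k\eta R\,(n/D)^{(2\alpha+s-1)/(4\alpha+2s+2)}$, with $C(s,\alpha)$ the constant of Prop.~\ref{prop:proj}, we have
\[
\E J(\hat f)-J(f_*)\leq C'(s,\alpha)\,G\,k\eta R\,\Big(\frac Dn\Big)^{1/(2\alpha+s+1)} .
\]
(b) Assume that $f_*(x)=w^\top x+b$ with $\|w\|_p\leq\eta$ and $|b|\leq\eta R$. For $\delta=C(\alpha)\eta R$ with a suitable constant, we have $\E J(\hat f)-J(f_*)\leq C'(\alpha)\,G\eta R\sqrt{D/n}$.

\noindent (c) Assume that $f_*(x)=\sum_{j=1}^k\eta_j\sigma(w_j^\top x+b_j)$. For $\delta\geq\sum_j|\eta_j|\,\|(Rw_j,b_j)\|_p^\alpha$, we have $\E J(\hat f)-J(f_*)\leq C(\alpha)\,G\delta\sqrt{D/n}$.
\end{theorem}

\begin{proof}
(a) Let $\kappa_s=\alpha+(s-1)/2$ and $\varepsilon=(D/n)^{1/(2\kappa_s+2)}$, so that $\delta=C(s,\alpha)k\eta R\,\varepsilon^{-\kappa_s}$. Prop.~\ref{prop:proj}(a) gives $h$ in the ball with $J(h)-J(f_*)\leq Gk\eta R\,\varepsilon$. By Prop.~\ref{prop:oracle}, $\E J(\hat f)-J(h)\leq C(\alpha)G\delta\,\varepsilon^{\kappa_s+1}$, which is of the same order.

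In (c), and in (b) for $\alpha\geq1$ by Prop.~\ref{prop:proj}(b), the target lies in the ball, and we apply Prop.~\ref{prop:oracle} with $h=f_*$. For $\alpha=0$, (b) is the case $k=s=1$ of (a), with $2\eta$ in place of $\eta$.
\end{proof}

\subsection{The $\ell_2$- and $\ell_1$-norms on input weights}
\label{sec:cases}

Suppose that $\|x\|_\infty\leq r$ almost surely, and that the directions in the target have $\ell_2$-norm at most $\eta$. Table~\ref{tab:rates} is obtained as follows, after dropping the factor $G\eta r$ and the constants depending on $s$ and $\alpha$.

\paragraph{The case $p=2$.} We take $R=r\sqrt d$, and $D=1$ for $\alpha\geq1$. The condition on $W_j$ in Eq.~\eqref{eq:model} holds in particular when its singular values are at most $\eta$. For $\alpha=1$, Theorem~\ref{thm:main} gives the rate $d^{1/2}n^{-1/(s+3)}$ for dependence on a subspace, $kd^{1/2}n^{-1/4}$ for projection pursuit and additive models, and $kd^{1/2}n^{-1/2}$ for networks with $k$ bounded units. With $s=d$ and $W_1=I$, it gives $n^{-1/(d+3)}$ for an arbitrary Lipschitz-continuous target.

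\paragraph{The case $p=1$.} We take $R=r$. A direction with at most $\nu$ non-zero components has $\ell_1$-norm at most $\eta\sqrt\nu$, so the theorem applies with $\eta\sqrt\nu$ in place of $\eta$. For $\alpha\geq1$, the dimension enters only through $\log d$. In particular, a Lipschitz-continuous function of $s$ unknown coordinates is learned at the rate $(\log d/n)^{1/(2\alpha+s+1)}$, whatever the dependence between the coordinates. For $\alpha=0$, $D$ is of order $d$, in agreement with Prop.~7 and Table~2 of \citet{bach}.

\section{Conclusion}

The adaptivity of convex neural networks follows from a variance computation for the kernels $(x^\top y)^m$, the Taylor coefficients of the activation after Gaussian smoothing, and a telescoping sum. The argument is limited to smoothness of order at most one, which is what the generalization bounds require. It would be interesting to see whether higher-order differences in $m$ give an equally short treatment of smoother targets. The computational question raised by \citet{bach}, whether a polynomial-time method can achieve these bounds, is not addressed here.

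\begin{thebibliography}{99}
\small

\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18:1--53, 2017. arXiv:1412.8690, 2014.

\bibitem[Bailey et~al.(2019)]{bjtx} B.~Bailey, Z.~Ji, M.~Telgarsky, and R.~Xian. Approximation power of random neural networks. arXiv:1906.07709, 2019.

\bibitem[Bilyk and Brauchart(2025)]{bb} D.~Bilyk and J.~S. Brauchart. On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984, 2025.

\bibitem[Daniely et~al.(2016)]{dfs} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[He and Tian(2026)]{ht} J.~He and Z.~Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.

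\bibitem[Kakade et~al.(2009)]{kst} S.~M. Kakade, K.~Sridharan, and A.~Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In \emph{Advances in Neural Information Processing Systems}, 2009.

\bibitem[Landau(1908)]{landau} E.~Landau. \"Uber die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. \emph{Rendiconti del Circolo Matematico di Palermo}, 25:337--345, 1908.

\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lee(2026)]{lee} A.~Lee. Explicit integral representations and quantitative bounds for two-layer ReLU networks. arXiv:2604.23260, 2026.

\bibitem[Liu et~al.(2025)]{lmx} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

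\bibitem[Mao et~al.(2024)]{msx} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem[Reznick(1995)]{reznick} B.~Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Mathematische Zeitschrift}, 220:75--97, 1995.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Wainwright(2019)]{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Yang and Zhou(2023)]{yz} Y.~Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.

\end{thebibliography}

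\appendix

\section{Proof of Prop.~\ref{prop:sphere} for $d=1$ and $\alpha=0$}
\label{app:circle}

Parameterize the circle by an angle $\theta$, and take $\eta=1$. Chords are shorter than arcs, so $g$ is absolutely continuous in $\theta$, with $|g'|\leq1$ almost everywhere. Since $g$ is odd on the circle, $g(\theta-\pi)=-g(\theta)$, and thus
\[
g(\theta)=\frac12\int_{\theta-\pi}^{\theta}g'(\varphi)\,d\varphi=\frac1{2\pi}\int_0^{2\pi}\pi\,g'(\varphi-\pi/2)\;1_{\cos(\varphi-\theta)>0}\;d\varphi .
\]
Hence $\gamma_2(g)\leq\pi$, and $h=g$ is a solution for every $\varepsilon$.

\end{document}
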